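# The Price of Finding the Best Expert in the Hierarchical Experts Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hierarchical experts bandit problem, only the bottom layer plays arms, and the layers above cannot see which arms are played. We ask how much regret is lost because they do not know which bottom expert is best. For UCB experts with unknown parameters the answer is, asymptotically, nothing. We give a strategy whose regret differs from that of the best expert playing alone by an additive $o(1)$. This holds at any depth if one expert in each intermediate layer, in an unknown position, follows the same strategy with a shared random seed. For one layer of UCB experts with arm-dependent parameters, the loss is $O(\ln n/\ln\ln n)$, and the exponent of $\ln\ln n$ cannot be improved. For $\varepsilon$-Greedy experts, a loss of order $\ln n$ is unavoidable.

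## 1 Introduction

A player in a stochastic bandit problem repeatedly chooses one of $K$ arms with unknown reward distributions. Its regret after $n$ rounds is the expected reward lost by not always playing the best arm. Good algorithms have regret of order $\ln n$ and differ in the coefficient.

Decisions are often delegated. A company chooses a fund, the fund chooses an analyst, and the analyst chooses a stock. Guo, Wang and Zhu (2022) modelled this as the *hierarchical experts bandit problem*, in which each layer sees only the rewards and the selections in the next layer. They bound the regret when everyone runs UCB. Their bounds exceed the regret of the best bottom expert playing alone by a term of order $\ln n$.

We ask whether this loss is necessary. Call the regret of the hierarchy minus that of its best bottom expert the *overhead*. A small overhead looks hard to obtain. Each expert, left alone, plays the best arm in all but $O(\ln n)$ rounds, while the total reward fluctuates on the scale $\sqrt n$. The answer turns out to depend on how the experts explore.

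| Bottom experts | Smallest overhead that can be guaranteed | Theorems |
|---|---|---|
| UCB with unknown parameters | $o(1)$ | 1, 4 |
| UCB with unknown arm-dependent parameters | $\ln n/(\ln\ln n)^{1+o(1)}$ | 3, 5 |
| $\varepsilon$-Greedy with unknown parameters | $\Omega(\ln n)$ | 2 |

The positive results rest on one observation. A UCB expert insists on a certain number of samples of each arm. If it is kept idle while a less exploratory expert plays, it builds up a backlog, and when called it plays only suboptimal arms until the backlog is cleared. An invisible difference in regret thus becomes a constant difference in reward.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 gives the lower bounds, Section 5 gives the strategies and upper bounds, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Related Work

UCB and $\varepsilon$-Greedy were analysed by Auer, Cesa-Bianchi and Fischer (2002). Audibert, Munos and Szepesvári (2009) proved polynomial tail bounds for UCB, and our Lemma 1 is a standard estimate of that kind. The leading coefficient of a single UCB player is known (Cowan and Katehakis 2015; Fan and Glynn 2022). Boone (2023) showed that index policies explore in bursts, unlike randomized policies such as Thompson Sampling.

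The closest work is Guo, Wang and Zhu (2022), and we use two of its ideas. Its Theorem 2 shows that rare selections of other experts do not worsen the leading term of the usual upper bound for a good UCB expert. That theorem assumes a top strategy which already concentrates on the good expert. Its experiments show that exploratory experts perform worse in a group than alone. We turn the second effect into a test that finds the good expert, and we compare actual regrets rather than upper bounds.

Free riding on shared exploration is studied by Jung, Kannan and Lutz (2018). Li, Wang and Wang (2025) determine when it misleads an A/B test of two bandit algorithms, and suggest adaptive assignment as future work. Ding et al. (2021) tune exploration parameters with Exp3 on top.

Corralling (Agarwal et al. 2017) competes with the best of several bandit algorithms. In general it costs $\Omega(\sqrt n)$ (Pacchiano et al. 2020). Polylogarithmic overhead is known when only one algorithm has the best arm (Arora, Marinov and Mohri 2021), and logarithmic overhead when all other algorithms have linear regret (Cutkosky, Das and Purohit 2020). These works allow much more general experts, but neither condition holds here. We know of no earlier result with sub-logarithmic overhead for choosing among experts that all have logarithmic regret.

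## 3 Preliminaries

### 3.1 Model Setting

We use the model of Guo, Wang and Zhu. The $m$-th play of arm $i$ yields $X_{i,m}\in[0,1]$. These variables are independent, and those of arm $i$ are identically distributed with mean $\mu_i$. We assume $K\ge2$ and $\Delta_i=\mu_1-\mu_i>0$ for $i\ge2$.

Layer $0$ is the top strategy, layer $k\in\{1,\dots,R\}$ has $L_k\ge2$ experts, and layer $R+1$ is the arm set. In round $t$, the selected member of each layer selects a member of the next, ending in an arm $I_t$ and a reward $X(t)$. Every member of layer $k$, selected or not, observes $X(t)$ and which member of layer $k+1$ was selected.

An *$\alpha$-UCB* expert, with $\alpha>2$, selects the member of the next layer with the largest index
$$\hat\mu+\sqrt{\frac{\alpha\ln t}{2N}}.$$
Here $N$ counts all earlier selections of that member and $\hat\mu$ is their average reward. The index is $+\infty$ if $N=0$. Ties follow a fixed order, which in our examples is the order of the labels.

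A *weighted UCB* expert $j$ in the bottom layer uses a separate parameter $\alpha_{j,i}>2$ for each arm $i$, like an analyst with a private view of each stock's volatility. Ordinary UCB is a special case. Put
$$\Gamma_j=\sum_{i\ge2}\frac{\alpha_{j,i}}{2\Delta_i},\qquad \Gamma_*=\min_j\Gamma_j .$$

Let $T_i(n)$ count the plays of arm $i$ up to round $n$. The total regret is $R_n^*=\sum_{i\ge2}\Delta_i\,\mathbb E T_i(n)$. Let $R_n^{(j)}$ be the regret of bottom expert $j$ playing alone. The **overhead** is
$$\Pi_n=R_n^*-\min_j R_n^{(j)}.$$
Our strategies know neither $n$, nor the arms, nor any expert's parameters. Asymptotic notation refers to a fixed instance.

### 3.2 Basic Facts

**Fact 1 (Hoeffding 1963; Azuma 1967).** Let $t_1<t_2<\cdots$ be rounds, each designated before its reward is drawn, and let $S_m=\sum_{l\le m}(X(t_l)-\mu_{I_{t_l}})$. Then $\mathbb P(t_m<\infty,\ |S_m|\ge z)\le2e^{-2z^2/m}$. The same bound holds for the centred sum of any $m$ fixed variables $X_{i,l}$.

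By a union bound, with probability at least $1-4e^{-2r^2}$,
$$|S_m|\le\sqrt{m(r^2+\ln m)}\quad\text{for all } m \text{ with } t_m<\infty.\tag{1}$$

**Fact 2 (Bretagnolle–Huber inequality; Lattimore and Szepesvári 2020, Theorem 14.2).** For probability measures $P,P'$ and any event $A$, we have $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

## 4 Overhead Lower Bounds

We first show that the best bottom expert is the right benchmark: no hierarchy does appreciably better.

**Theorem 1.** Suppose the bottom experts are weighted UCB and the other layers are arbitrary. Then
$$R_n^{(j)}=\Gamma_j\ln n+O((\ln n)^{2/3}),\qquad R_n^*\ge\Gamma_*\ln n-O((\ln n)^{2/3}).$$
If the bottom experts are ordinary UCB, then moreover $R_n^*\ge\min_jR^{(j)}_{n'}-o(1)$, where $n'=\lfloor n-n^{3/4}\rfloor$.

The proof is in Appendix A.2. The next example shows that UCB on top can miss this benchmark by order $\ln n$.

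**Example.** Take deterministic arms with rewards $1$ and $0$, one layer with parameters $\alpha_1<\alpha_2$, and $\beta$-UCB on top with $\beta>\alpha_2$. Always $T_2(t)\le\frac{\alpha_2}2\ln t+1$.

Suppose expert 2 plays arm 1 only finitely often. Then it is selected at most $\frac{\alpha_2}2\ln t+O(1)$ times by round $t$, so its index is at least $\sqrt{\beta/\alpha_2}-o(1)$. The index of expert 1 is at most $1+o(1)$. Hence expert 2 is selected in every late round, a contradiction.

So expert 2 plays arm 1 in infinitely many rounds $n$, and in these $T_2(n)\ge(\alpha_2/2-o(1))\ln n$. Therefore $\limsup\Pi_n/\ln n\ge(\alpha_2-\alpha_1)/2$.

For some experts, no top strategy avoids such a loss. An *$\varepsilon$-Greedy* expert with parameter $c$ plays a uniformly random arm with probability $\min(1,c/t)$. Otherwise it plays the arm with the best average, counting the average of an unplayed arm as $0$.

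**Theorem 2.** Let $R=1$ and $0<c<c'$. Let arm 1 be Bernoulli$(1/2)$ and let arm 2 always pay $0$. Let $\Pi_n$ and $\Pi_n'$ be the overheads with two $\varepsilon$-Greedy experts of parameters $(c,c')$ and $(c',c)$, respectively. There is $\kappa>0$ such that every top strategy has $\Pi_n+\Pi'_n\ge\kappa\ln n$ for all large $n$.

*Proof.* The greedy choice is always arm 1. So an expert with parameter $c$ yields a Bernoulli reward with mean $\frac12-\frac14\min(1,c/t)$, whatever the past. These means lie in $[\frac14,\frac12]$ and differ between the experts by $O(1/t)$. By the chain rule, the divergence between the top strategy's observations in the two instances is at most $J=\sum_tO(t^{-2})<\infty$.

By Fact 2, in each round the two probabilities of selecting the worse expert sum to at least $\frac12e^{-J}$. Such a selection in a round $t\ge c'$ costs $(c'-c)/(4t)$. Summing over $t$ proves the claim. ∎

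Weighted UCB experts force a smaller loss.

**Theorem 3.** Let $R=1$. Let $\mathcal I$ be the instance with deterministic rewards $(1,0,0)$ and two weighted UCB experts with parameters $(3,16,\sqrt5)$ and $(3,\sqrt5,16)$. If a top strategy has $\Pi_n=o(\ln n)$ on every instance with two weighted UCB experts, then on $\mathcal I$
$$\sum_{n\ge2}\frac{\max(\Pi_n,0)}{n\ln^2n}=\infty .$$
In particular, for any $\epsilon>0$, no top strategy has overhead $O(\ln n/(\ln\ln n)^{1+\epsilon})$ on all instances.

The proof is in Appendix A.3. It applies even to a top strategy that sees the arms.

## 5 Sub-logarithmic Overhead Upper Bounds

Both strategies work in epochs. Put $s_r=r!$ and $n_r=2^{s_r}$ for $r\ge1$, and $n_0=0$. *Epoch $r$* consists of the rounds in $(n_{r-1},n_r]$. Since $s_r/s_{r-1}\to\infty$, each epoch demands far more exploration than all earlier ones together. Let $\bar X_r$ be the average of the first $n_r$ rewards.

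We begin with ordinary UCB experts. An *auditor* is a member of a layer $0,\dots,R-1$ that follows Algorithm 1. Auditors know their own layer and the widths $L_1,\dots,L_R$, and they share a random seed. They do not know which other experts are auditors.

> **Algorithm 1 (Audit).** A *candidate* $p=(p_1,\dots,p_R)$ names one expert in each layer. Fix a cyclic order on the candidates and start from any of them. A *mark* is a pair $(k,v)$ with $v$ an expert in layer $k$. There are $\Lambda=\sum_kL_k$ marks. In epoch $r$:
>
> 1. Draw an integer $u$ uniformly from $[s_r/2,s_r-1]$ and put $W=2^u$. The *window* is $(W,2W]$. Each round in it independently receives at most one mark, each mark with probability $r^4/W$.
> 2. The auditor in layer $k-1$ selects $v$ if the round has mark $(k,v)$, and selects $p_k$ otherwise.
> 3. A mark $(k,v)$ with $v\ne p_k$ is a *deviation*. It *hurts* if it occurred in this epoch and its rounds have average reward below $\bar X_r-r^{-1/2}$.
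> 4. If every deviation hurts, keep $p$. Otherwise move to the next candidate, skipping each $(p_1,\dots,p_{R-1},v)$ for which $(R,v)$ hurts.
>
> The finitely many epochs with $r<4$ or $\Lambda r^4>2^{s_r/2}$ have no marks and leave $p$ unchanged.

All auditors see the rewards and the seed, so they always hold the same candidate.

**Theorem 4.** Suppose each of the layers $0,\dots,R-1$ contains exactly one auditor, and all other experts are UCB with arbitrary parameters greater than 2. If $R\ge2$, suppose also that only one bottom expert has the smallest bottom parameter. Let $T_i^\circ(n)$ be the counts of a bottom expert with the smallest parameter, playing alone on the same variables $X_{i,m}$. Then
$$\mathbb E\sum_{i=1}^K|T_i(n)-T_i^\circ(n)|\to0,\qquad\text{and hence}\qquad\Pi_n\to0 .$$

The proof is in Appendix A.4. With probability tending to one, the hierarchy has played every arm *exactly* as often as its best expert would have. For $R=1$ the only auditor is the top strategy, so no cooperation is needed.

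A wrong candidate is exposed in one of two ways. If it passes through a UCB expert in an intermediate layer, the deviations of that layer's auditor are never executed, so they do not hurt. If only its bottom expert is wrong, a deviation to a less exploratory expert does not hurt.

Weighted experts are harder, because each of two experts may have a backlog against the other. The sizes of the backlogs must then be measured. After expert $j$ has played for a long time, switching to expert $l$ in round $t$ costs about $d(j,l)\ln t$, where
$$d(j,l)=\sum_{i\ge2}\frac{(\alpha_{l,i}-\alpha_{j,i})^+}{2\Delta_i},\qquad\text{so that}\qquad d(j,l)-d(l,j)=\Gamma_l-\Gamma_j.\tag{2}$$
This cost arrives within $O(\ln t)$ rounds, so it stands out from the noise.

> **Algorithm 2 (Trials, for $R=1$).** Keep a table $\hat d(j,l)$, initially zero. Put $b_q=2^{2^q}$. *Phase* $q\ge1$ consists of the epochs $b_q\le r<b_{q+1}$. Assign the ordered pairs $(j,l)$ of distinct experts to the phases cyclically.
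>
> 1. In each phase choose one *trial* epoch $r$, with probability proportional to $1/(r\ln r)$.
> 2. In the trial, select $j$ except in the last $rs_r$ rounds, where $l$ is selected. Then set $\hat d(j,l)$ to the sum of $\bar X_r-X(t)$ over these last rounds, divided by $\ln n_r$.
> 3. In every other epoch, select the first expert $l$ that minimizes $\hat d(1,l)-\hat d(l,1)$.

**Theorem 5.** For one layer of weighted UCB experts, Algorithm 2 has $\Pi_n=O(\ln n/\ln\ln n)$. In particular, $R_n^*/\ln n\to\Gamma_*$.

The proof is in Appendix A.5. By Theorem 3, the exponent of $\ln\ln n$ is optimal.

## 6 Conclusion

A hierarchy that never sees the arms can find its best UCB expert at vanishing cost. With arm-dependent parameters, a top strategy can still attain the best leading coefficient, but it must pay for occasional trials. With $\varepsilon$-Greedy experts, even the leading coefficient is out of reach.

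The results are asymptotic. The epochs are far too long for practical use, and we give no experiments or useful finite-time bounds. Two questions remain open. The first is whether Theorem 4 holds for $R\ge2$ without a shared seed. The second is whether Theorem 5 can be improved when the minimizer of $\Gamma_j$ is unique, since the instance in Theorem 3 has $\Gamma_1=\Gamma_2$.

## References

- Agarwal, A.; Luo, H.; Neyshabur, B.; Schapire, R. 2017. Corralling a band of bandit algorithms. arXiv:1612.06246.
- Arora, R.; Marinov, T.; Mohri, M. 2021. Corralling stochastic bandit algorithms. arXiv:2006.09255.
- Audibert, J.-Y.; Munos, R.; Szepesvári, C. 2009. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.
- Auer, P.; Cesa-Bianchi, N.; Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
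- Azuma, K. 1967. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19.
- Boone, V. 2023. The sliding regret in stochastic bandits: discriminating index and randomized policies. arXiv:2311.18437.
- Cowan, W.; Katehakis, M. 2015. Asymptotic behavior of minimal-exploration allocation policies. arXiv:1505.02865.
- Cutkosky, A.; Das, A.; Purohit, M. 2020. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115.
- Ding, Q.; et al. 2021. Syndicated bandits. arXiv:2106.02979.
- Fan, L.; Glynn, P. 2022. The typical behavior of bandit algorithms. arXiv:2210.05660.
- Guo, Q.; Wang, S.; Zhu, J. 2022. Regret analysis for hierarchical experts bandit problem. arXiv:2208.05622.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- Jung, C.; Kannan, S.; Lutz, N. 2018. Quantifying the burden of exploration and the unfairness of free riding. arXiv:1810.08743.
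- Lattimore, T.; Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.
- Li, S.; Wang, C.; Wang, J. 2025. Choosing the better bandit algorithm under data sharing. arXiv:2507.11891.
- Pacchiano, A.; et al. 2020. Model selection in contextual stochastic bandit problems. arXiv:2003.01704.

## Appendix A: Complete Proofs

### A.1 Common lemmas

In this subsection the bottom experts are weighted UCB, selected by an arbitrary rule. Let $\alpha_-$ and $\alpha_+$ be their smallest and largest parameters.

Throughout the appendix, $C$ and $c$ denote positive constants that depend only on the instance. Claims about epoch $r$ hold for all $r$ beyond a deterministic threshold. A probability is *negligible* if it is $O(s_r^{-1-c})$. Every fixed power of $r$ is $s_r^{o(1)}$, so shifting $r$ by a constant preserves negligibility. For $n$ in epoch $r$ we have $s_{r-1}\ln2<\ln n<s_r$ and $\ln\ln n\sim r\ln r$.

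Let $\hat\mu_{i,m}$ be the average of $X_{i,1},\dots,X_{i,m}$, and let $Q(n)=\sum_{i\ge2}T_i(n)$. Let $\tau$ be the last $t$ for which some $i$ and some $m\le t$ satisfy
$$|\hat\mu_{i,m}-\mu_i|\ge\sqrt{\alpha_-\ln t/(2m)}.$$

**Lemma 1.** We have $\mathbb P(\tau\ge x)\le Cx^{1-\alpha_-}$ and $\mathbb E\tau<\infty$. For $n\ge2$, $Q(n)\le\tau+C\ln n$. If events $A_r$ have negligible probability, then $\mathbb E[Q(n_r)\mathbf 1_{A_r}]\to0$.

*Proof.* Fact 1 gives $\mathbb P(\tau\ge x)\le2K\sum_m\max(x,m)^{-\alpha_-}\le Cx^{1-\alpha_-}$. This is summable because $\alpha_->2$.

In a round $t>\tau$, every expert gives arm 1 an index above $\mu_1$. An arm $i\ge2$ with $m\geq1$ plays has index below $\mu_i+2\sqrt{\alpha_+\ln t/(2m)}$. So it is played only if $m<2\alpha_+\ln t/\Delta_i^2$, which bounds $Q(n)$.

Finally, $\mathbb E[Q(n_r)\mathbf 1_{A_r}]\le\mathbb E[\tau\mathbf 1_{A_r}]+Cs_r\mathbb P(A_r)\to0$. ∎

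For $i\ge2$ and $x\ge0$, define $\theta_i(0)=0$ and
$$\theta_i(m)=2m\big((\mu_1-\hat\mu_{i,m})^+\big)^2,\qquad F_i(x)=\min\{m:\theta_i(m)>x\}.$$
The function $F_i$ is nondecreasing. If $\theta_i(m)>\alpha_{j,i}\ln t$, then in round $t$ expert $j$ gives arm $i$ with $m$ plays an index below $\mu_1$.

Let $H_r$ be the event that $\tau\le s_{r-2}$ and
$$\Big|\sum_{l=m+1}^{m'}(X_{i,l}-\mu_i)\Big|\le r\sqrt{m'-m}\qquad\text{for all } i \text{ and all } 0\le m<m'\le s_r^2 .$$
Its complement has probability at most $Cs_{r-2}^{1-\alpha_-}+Cs_r^4e^{-2r^2}$, which is negligible.

**Lemma 2.** On $H_r$, for $i\geq 2$ and $0\le x\le y\le s_r^{3/2}$:

- (a) $|F_i(x)-x/(2\Delta_i^2)|\le C(r\sqrt x+r^2)$;
- (b) $F_i(y)-F_i(x)\le C(y-x+r^2)$;
- (c) $F_i(x+r^3)\ge F_i(x)+1$.

*Proof.* Drop the index $i$. For $1\le m\le s_r^2$, put $\xi_m=\sum_{l\le m}(\mu_i-X_{i,l})$ and $Y_m=m\Delta+\xi_m$. Then
$$\theta(m)/2=(Y_m^+)^2/m,\qquad \Delta^2m+2\Delta\xi_m=(Y_m^2-\xi_m^2)/m.$$
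We have $\xi_m^2\le r^2m$, and $|Y_m|\le|\xi_m|$ whenever $Y_m<0$. Hence $|\theta(m)/2-\Delta^2m-2\Delta\xi_m|\le r^2$. For $0\le m\le m+h\le s_r^2$, it follows that
$$|\theta(m+h)-\theta(m)-2\Delta^2h|\le4\Delta r\sqrt h+4r^2\le\Delta^2h+8r^2.\tag{3}$$

Taking $m=0$ shows $F(y)\le C(y+r^2)\le s_r^2$. Taking $h=1$ shows
$$x<\theta(F(x))\le x+11r^2,$$
which gives (c). Combining this bound with (3) between $0$ and $F(x)$ gives (a). Combining it with (3) between $F(x)$ and $F(y)$ gives (b). ∎

**Lemma 3.** On $H_r$, let $\sqrt{n_{r-1}}\le t\le n_r$ and $i\ge2$.

- (a) Arm 1 is played in some round of $[t-\sqrt t,t]$. If expert $j$ plays it in such a round, then $T_i(t)\ge F_i(\alpha_{j,i}\ln t-t^{-1/3})$.
- (b) Let $n_{r-2}\le t_0\le t$, $x\le\alpha_+s_r$ and $T_i(t_0)\le F_i(x)$. Suppose that in all but $A\le r^5$ rounds of $(t_0,t]$, the selected bottom expert $j$ has $\alpha_{j,i}\ln t\le x$. Then $T_i(t)\le F_i(x+Ar^3)$.
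- (c) $T_i(n_{r-2})\le F_i(2\ln t)$. If $t\ge\sqrt{n_r}$, then also $T_i(n_{r-1})\le F_i(2\ln t)$.

*Proof.* (a) Here $\tau\le\ln t$, so $Q(t)\le C\ln t$. This proves the first claim. It also shows that in every round $u\in[t-\sqrt t,t]$ we have $T_1(u-1)\ge t/2$, and therefore
$$\text{every expert's index of arm 1 is at most }\mu_1+C\sqrt{\ln t/t}.\tag{4}$$
Suppose $j$ plays arm 1 in round $u$. Put $m=T_i(u-1)$, so that $1\le m\le C\ln t$. Comparing the index of arm $i$ with (4) gives
$$\sqrt{\theta_i(m)}\ge\sqrt{\alpha_{j,i}\ln u}-C\ln t/\sqrt t .$$
Since $\ln u\ge\ln t-2/\sqrt t$, we get $\theta_i(m)>\alpha_{j,i}\ln t-t^{-1/3}$, as required.

(b) Let $x'\ge x$. When arm $i$ has exactly $F_i(x')$ plays, a non-exceptional round gives it an index below $\mu_1$. It is then not played, because $t_0\ge\tau$. So non-exceptional rounds preserve the inequality $T_i\le F_i(x')$. By Lemma 2(c), an exceptional round turns it into $T_i\le F_i(x'+r^3)$.

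(c) Lemma 1 bounds the two counts by $Cs_{r-2}$ and $Cs_{r-1}$. Lemma 2(a) bounds $F_i(2\ln t)$ from below by $cs_{r-1}$ and $cs_r$, respectively. ∎

### A.2 Proof for Theorem 1

Let $n$ lie in epoch $r$ and put $w_n=(\ln n)^{2/3}$, so that $r\sqrt{s_r}=o(w_n)$. On $H_r$, Lemmas 3(a) and 2(a) give an expert $j$ such that
$$T_i(n)\ge\frac{\alpha_{j,i}\ln n}{2\Delta_i^2}-w_n\quad\text{for all }i\ge2.\tag{5}$$
If a single expert $j$ is selected throughout $(n_{r-2},n]$, then Lemma 3(b,c) also gives
$$T_i(n)\le F_i(\alpha_{j,i}\ln n)\le\frac{\alpha_{j,i}\ln n}{2\Delta_i^2}+w_n\quad\text{for all }i\ge2.\tag{6}$$
By Lemma 1, the complement of $H_r$ contributes $o(1)$ to every regret. This proves the first two claims.

For ordinary UCB, let $T_i^\circ$ be the counts of $\alpha_-$-UCB playing alone. Since $\ln n-\ln n'\ge n^{-1/4}$, Lemma 3 gives on $H_r$
$$T_i(n)\ge F_i(\alpha_-\ln n-n^{-1/3})\ge F_i(\alpha_-\ln n')\ge T_i^\circ(n').$$
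Taking expectations proves the last claim. ∎

### A.3 Proof for Theorem 3

The arms are deterministic, so $H_r$ holds surely, and the regret is $\mathbb EQ(n)$. Both experts have coefficient $\Gamma=8+\sqrt5/2<10$. Suppose that the series converges on $\mathcal I$.

**The run settles on one side.** By (5), $Z_n=Q(n)-\Gamma\ln n+2w_n$ is nonnegative for large $n$. By Theorem 1, $\mathbb EZ_n\le\max(\Pi_n,0)+Cw_n$. Since $\sum w_n/(n\ln^2n)<\infty$, almost surely $\sum Z_n/(n\ln^2n)<\infty$.

If $Q(t)\ge(\Gamma+1)\ln t$, then $Z_n\ge\frac12\ln t$ for $t\le n\le t^{1.05}$, because $Q$ is nondecreasing. These terms contribute at least $\frac1{42}-o(1)$ to the series. So almost surely $Q(t)<(\Gamma+1)\ln t$ for all large $t$.

Together with (5), this shows that at each large $t$, one of $T_2(t),T_3(t)$ exceeds $7\ln t$ and the other is below $3\ln t$. Counts change by at most one per round, so the roles eventually stop changing. Hence there are a deterministic $t_0$ and an event $E$ of probability $\delta>0$ on which, say,
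$$T_2(t)>7\ln t\quad\text{and}\quad T_3(t)<3\ln t\qquad\text{for all }t\ge t_0.$$
The other case is handled by exchanging the two experts and arms 2 and 3. We may take $t_0$ as large as we wish.

**A nearby instance.** Obtain $\mathcal I'$ by lowering $\alpha_{2,3}$ to $16-\eta$, with $0<\eta<1$. Run the top strategy with the same randomness on both instances.

The first three rounds play arms 1, 2, 3. After that, whenever expert 2 plays arm 3 in $\mathcal I$, this arm has strictly the largest index. Indeed, a tie with arm 1 goes to arm 1, and a tie between arms 2 and 3 is impossible because $16/\sqrt5$ is irrational. Only finitely many count vectors occur up to round $t_0$. So for small $\eta$ the two runs agree up to round $t_0$.

On $E$, in every later round and in either instance, expert 2 gives arm 3 an index above $\sqrt{15/6}>1.5$. It gives arm 2 an index below $1$, and arm 1 an index $1+o(1)$. By induction the two runs agree forever on $E$.

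In $\mathcal I'$ we have $\Gamma_*=\Gamma-\eta/2$, and surely $Q(n)\ge\Gamma_*\ln n-2w_n$ by (5). On $E$ we have $Q(n)\ge\Gamma\ln n-2w_n$. Therefore $\Pi_n\ge\frac{\delta\eta}2\ln n-Cw_n$ on $\mathcal I'$, contrary to the hypothesis.

The last statement of the theorem follows because $\sum 1/(n\ln n\,(\ln\ln n)^{1+\epsilon})$ converges. ∎

### A.4 Proof for Theorem 4

Call an expert *good* if it is an auditor or a bottom expert with parameter $\alpha_-$, and *bad* otherwise. A candidate is good if all its coordinates are good.

**Step 1: typical epochs.** Call a round *costly* if it would end in a suboptimal arm were it unmarked. This is determined by the past, since UCB is deterministic. Let $G_r$ be the event that all of the following hold:

1. $H_r$ holds.
2. Each mark occurs between $r^4/2$ and $2r^4$ times in epoch $r$.
3. Inequality (1) holds for the sequence of all rounds, for the rounds in which any given expert is selected, and for the rounds of epoch $r$ with any given mark.
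4. No marked round of epoch $r$ is costly.

Items 1–3 fail with negligible probability, using the Chernoff bound for item 2.

For item 4, note that given $W$, the mark of a round is independent of the past. So the probability that one of the first $s_r^2$ costly rounds of the window is marked is at most $s_r^2\Lambda r^42^{-s_r/2}$. If none of them is marked, they all play suboptimal arms. On $H_r$ we have $Q(n_r)<s_r^2$, so the window has no further costly rounds. Thus $G_r$ fails with negligible probability.

On $G_r$ we have $|\bar X_r-\mu_1|\le1/r$, and the noise in the average reward of each mark is at most $2/r$. Hence a deviation hurts if all its rounds play suboptimal arms, and does not hurt if all its rounds play arm 1.

**Step 2: the outcome of the tests.** We prove three claims on $G_r$ for the candidate $p$ of epoch $r$.

*(A) If $p_1,\dots,p_{R-1}$ are good and $v\ne p_R$ is a good bottom expert, then $(R,v)$ does not hurt.*

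A round with this mark is not costly, so $p_R$ would play arm 1. If $v$ has the same parameter as $p_R$, it makes the same choice. Otherwise its parameter is smaller. Arm 1 has strictly the most plays, so lowering the parameter strictly increases its lead over every other arm. Again $v$ plays arm 1.

*(B) If the first bad coordinate of $p$ is $p_k$ with $k<R$, then no deviation $(k+1,v)$ hurts.*

This mark changes only the choice of the auditor in layer $k$, and that auditor is not selected. The round therefore proceeds as if unmarked, and plays arm 1.

*(C) If $p$ is good and $v$ is a bad expert in layer $k$, then $(k,v)$ hurts.*

Fix a round $t$ in the window, so that $t>\sqrt{n_r}$. It suffices to show that in round $t$ every bad expert would select a bad expert or a suboptimal arm.

First take a bottom expert with parameter $\alpha>\alpha_-$. All unmarked rounds of the epoch select a good bottom expert. By Lemmas 3(b,c) and 2(a),
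$$m:=T_2(t-1)\le F_2(\alpha_-\ln t+r^8)=(1+o(1))\frac{\alpha_-\ln t}{2\Delta_2^2}.$$
On $H_r$, this expert's index of arm 2 is therefore at least
$$\mu_2+\frac{\sqrt{\alpha\ln t/2}-r}{\sqrt m}\ge\mu_2+(1-o(1))\Delta_2\sqrt{\alpha/\alpha_-}\ge\mu_1+c.$$
By (4), it does not play arm 1.

Next take a UCB expert in a layer $k'<R$. Then $R\ge2$, so layer $k'+1$ has exactly one good expert. Let $v'$ be a bad expert in that layer, with $N$ earlier selections. If $N=0$, its index is infinite. Otherwise let $D$ be the sum of the gaps $\mu_1-\mu_{I_u}$ over the earlier rounds $u$ in which it was selected.

In epoch $r$, expert $v'$ is selected only in marked rounds. Hence $N\le2n_{r-1}$ and $D\le Q(n_{r-1})+2\Lambda r^4\le Cs_{r-1}$. Also $D/N\le\sqrt{D/N}$, because $D\le N$. By (1) and $\ln t\ge s_r/3$, the index of $v'$ is at least
$$\mu_1+\frac{\sqrt{\ln t}-\sqrt D-\sqrt{r^2+\ln N}}{\sqrt N}\ge\mu_1+(2n_{r-1})^{-1/2}.$$
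The good expert of layer $k'+1$ has at least $t/2$ selections. By (1), its index is at most $\mu_1+C\sqrt{s_r}\,n_r^{-1/4}$. This is smaller, because $n_r=n_{r-1}^{\,r}$. So a bad expert is selected, which proves (C).

**Step 3: the candidate becomes good.** On $G_r$, a good candidate is followed by a good candidate. If $R\ge2$, every deviation hurts by (C), so the candidate is kept. If $R=1$, every bad expert is skipped by (C).

A bad candidate has a deviation that does not hurt, by (A) or (B). Moreover, (A) shows that no good candidate is skipped. So a bad candidate advances in the cyclic order without passing a good one.

Let $M=\prod_kL_k$ and $G=G_{r-M-1}\cap\dots\cap G_r$. Then $G$ fails with negligible probability, and on $G$ the candidates of epochs $r-1$ and $r$ are good.

**Step 4: the two runs merge.** Let $n$ lie in epoch $r$ and assume $G$. At most $4\Lambda r^4$ rounds of $(n_{r-2},n]$ select a bad bottom expert. By Lemma 3, for $i\ge2$ and $\sqrt{n_{r-1}}\le t\le n$,
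$$F_i(\alpha_-\ln t-t^{-1/3})\le T_i(t),\ T_i^\circ(t)\le F_i(\alpha_-\ln t+r^8).\tag{7}$$
By Lemma 2(b), $|T_i(n)-T_i^\circ(n)|\le Cr^8$.

Put $t_0=\lfloor ne^{-r^8}\rfloor$, which is at least $\sqrt{n_{r-1}}$. Suppose that no window meets $(t_0,n]$. We show that the counts at time $n$ are then equal.

We have $\alpha_-\ln t_0+r^8\le\alpha_-\ln(n/2)$. Apply (7) at $t_0$, and then Lemma 3(b) with $A=0$. For every $t\in[n/2,n]$, this improves the upper bound in (7) to $F_i(\alpha_-\ln t)$.

A given number lies in the interval $(\alpha_-\ln t-t^{-1/3},\ \alpha_-\ln t]$ for at most $Cn^{2/3}$ integers $t\in[n/2,n]$. There are at most $Ks_r^2=n^{o(1)}$ numbers $\theta_i(m)$ with $1\le m\le s_r^2$. So for some $t\in[n/2,n]$, the interval contains none of them. At this $t$ the lower and upper bounds coincide for every $i\ge2$.

The counts of arm 1 then agree too, since all counts sum to $t$. From round $t$ to round $n$, both runs apply $\alpha_-$-UCB to the same data. Hence $T_i(n)=T_i^\circ(n)$ for all $i$.

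Only the windows of epochs $r-1$ and $r$ can meet $(t_0,n]$. This requires $t_0/2<W<n$, which has probability at most $Cr^8/s_{r-1}$. Using Lemma 1 off $G$, we obtain
$$\mathbb E\sum_i|T_i(n)-T_i^\circ(n)|\le\frac{Cr^{16}}{s_{r-1}}+o(1)\to0 .$$
By Theorem 1, $\alpha_-$-UCB attains $\min_jR_n^{(j)}$ for large $n$. Therefore $\Pi_n\to0$. ∎

### A.5 Proof for Theorem 5

**One trial.** Condition on the schedule of trials, which is independent of the variables $X_{i,m}$. Consider a trial of $(j,l)$ in epoch $r$, and put $h=rs_r$. Assume $H_r$, and assume (1) both for all rounds and for the last $h$ rounds of the epoch. These assumptions fail with negligible probability.

Lemmas 2(a) and 3, with $t_0=n_{r-1}$, give
$$T_i(n_r-h)=\frac{\alpha_{j,i}\ln n_r}{2\Delta_i^2}+o(s_r),\qquad T_i(n_r)\le\frac{\max(\alpha_{j,i},\alpha_{l,i})\ln n_r}{2\Delta_i^2}+o(s_r).$$
Since $Q(n_r)<h<\sqrt{n_r}$, expert $l$ plays arm 1 in the last $h$ rounds, and Lemma 3(a) applies to it. Counts do not decrease, so the second estimate holds with equality.

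Hence the gaps of the arms played in the last $h$ rounds sum to $d(j,l)\ln n_r+o(s_r)$. The noise in these rounds is at most $\sqrt{h(r^2+\ln h)}=o(s_r)$, and $h|\bar X_r-\mu_1|=o(1)$. Therefore $\hat d(j,l)=d(j,l)+o(1)$, with a deterministic error bound.

**The regret.** Let $n$ lie in epoch $r$ of phase $q$, and put $L=L_1$. Every off-diagonal entry of the current table comes from one of the phases $q-L^2,\dots,q$.

Put $b=b_{q-L^2}$. Each trial in these phases fails with probability at most $1/b!$. Also $r<b_{q+1}=b^{2^{L^2+1}}$, which is a fixed power of $b$. So all these trials succeed with probability at least $1-r^{-2}$. In that case, by (2), the minimizer in Algorithm 2 has $\Gamma_l=\Gamma_*$.

In each phase the weights $1/(r\ln r)$ sum to at least $\ln2$. So the probability that epoch $r-1$ or epoch $r$ is a trial is $O(1/(r\ln r))$.

Thus, outside an event of probability $O(1/\ln\ln n)$, the event $H_r$ holds and a single expert with coefficient $\Gamma_*$ is selected throughout $(n_{r-2},n]$. Apply (6) there, and Lemma 1 on the exceptional event:
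$$R_n^*\le\Gamma_*\ln n+Cw_n+\mathbb E\tau+C\frac{\ln n}{\ln\ln n}.$$
Theorem 1 now gives $\Pi_n=O(\ln n/\ln\ln n)$. ∎
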